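# Asymptotically Tight Limits of Balanced Dual Randomized Smoothing via Random Partitions and Wiretap Codes

Claude

*Autonomous unpublished manuscript*

## Abstract

Dual Randomized Smoothing (DRS) splits an image into two sub-images and smooths them separately. We determine what fraction of the certified $\ell_2$ radius of standard Randomized Smoothing (RS) a split into $k$ nearly equal sub-images can guarantee on every data distribution. We assume Gaussian noise, unrestricted base classifiers, and pixels in a convex set of diameter $2\Delta$. Certificates use class probabilities clipped at $\Phi(\pm a)$, which models a finite sampling budget. If RS certifies radius $\tau a$, then, as the dimension and afterwards $a$ tend to infinity, the guaranteed fraction is exactly a number $\kappa_k(\tau)$ defined by a one-dimensional maximal correlation. It satisfies
$$\kappa_k(\tau)^2=1-(k-1)\Delta^2/\tau^2-O_k(\Delta^6/\tau^6)\qquad(\tau/\Delta\to\infty),$$
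and it vanishes when $\tau^2\le(k-1)\Delta^2$. A random partition attains this fraction without any spatial redundancy. Conversely, we construct two-class distributions on which RS is almost perfect, while at any larger fraction every balanced partition has certified accuracy at most about $1/2$, whatever its noise levels and aggregation rule.

## 1 Introduction

Randomized smoothing turns a classifier that tolerates Gaussian noise into one that provably tolerates adversarial perturbations (Lecuyer et al., 2019; Cohen et al., 2019). For a fixed sampling budget, its largest certifiable radius is proportional to the noise level.

Xia et al. (2024) proposed DRS to enlarge this radius. Two classifiers see complementary halves of the pixels. If both remain as confident as a classifier of the whole image, the radius grows by $\sqrt2$. The authors support this premise by the similarity of neighbouring pixels, and their appendix considers whether $k>2$ sub-images could do better.

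However, a sub-image may tolerate less noise than the whole image. With $k$ sub-images, the split breaks even at noise $\tau/\sqrt k$, where $\tau$ is the noise used by RS. Comparing radius formulas at equal confidence does not tell us whether this level can be reached. It is not even clear that any positive level can be reached, since the label may depend on interactions between sub-images.

We settle this question in the worst case over data distributions, for bounded pixels, Gaussian noise, unrestricted base classifiers and certificates based on clipped class probabilities. Our contributions are as follows.

- **A guarantee on every distribution.** A random partition retains a fraction $\kappa_k(\tau)$ of the RS radius, up to a loss that vanishes as the sampling budget grows (Theorem 1). This fraction is positive for up to about $1+\tau^2/\Delta^2$ sub-images.
- **A matching impossibility result.** In high dimension, no partition into nearly equal sub-images can guarantee more (Theorem 2). The partition, noise levels, classifiers and aggregation rule may all depend on the distribution.
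- **Explicit values.** We bound $\kappa_k(\tau)$ closely from both sides (Proposition 1). It is always below $1$. For pixels in $[0,1]$, it is $0$ at both RS noise levels, $0.25$ and $0.5$, in the main tables of Xia et al.

## 2 Related Work

**Randomized smoothing.** Blum et al. (2020), Kumar et al. (2020), Yang et al. (2020) and Wu et al. (2021) limit certified radii in terms of the size of the noise. Xia et al. apply the last of these bounds to each sub-image, which does not compare the best achievable accuracies of RS and DRS. Other schemes also restrict what the base classifier sees, including ablation (Levine & Feizi, 2020), hierarchical smoothing (Scholten et al., 2023) and projection (Pfrommer et al., 2023). We know of no published determination of the worst-case cost of partitioning. Certificates that collect additional statistics, such as those of Li et al. (2022), are outside our model.

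**Comparison of channels.** Polyanskiy & Wu (2017) characterize contraction coefficients by comparison with erasure channels and show that the comparison tensorizes. Makur & Polyanskiy (2018) give a $\chi^2$ characterization of the underlying "less noisy" order. Our Lemma 3 is a variance form of this tensorization argument.

Our hard distributions are wiretap codes with an auxiliary input (Csiszár & Körner, 1978). The closest construction is that of Goldfeld et al. (2016), whose codes hide a message from every single subset of a given size. DRS combines outputs from subsets that together cover the image, so this secrecy does not suffice. We prove a discrepancy bound, in the sense of communication complexity (Kushilevitz & Nisan, 1997), for all balanced partitions at once. We then reduce certification to a protocol with short messages.

**Gaussian convolutions.** Klartag & Ordentlich (2024) bound maximal correlation under the heat flow. Bardet et al. (2018) bound Poincaré and log-Sobolev constants of smoothed compactly supported measures, and discuss Zimmermann's two-point candidate for the worst case. Our Lemma 2 shows that the two-point measure is extremal for the maximal correlation between two noise levels. Its proof follows the coupling approach to spectral gaps (Lindvall & Rogers, 1986; Chen & Wang, 1997). A similar hyperbolic-tangent modulus appears in Conforti (2024).

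## 3 Preliminary

### 3.1 Randomized smoothing

An image is a point of $K^d$, where $K\subset\mathbb R^q$ is compact and convex with diameter $2\Delta>0$. Thus $\Delta=1/2$ for $K=[0,1]$, and $\Delta=\sqrt3/2$ when three colour channels are kept together. Label sets are finite, all maps are measurable, and base classifiers may be random. The letters $Z,Z'$ denote independent standard Gaussian vectors. The standard Gaussian distribution function and density are $\Phi$ and $\varphi$.

The *score* of class $c$ for a base classifier $f$ at noise $s$ is
$$u_{c,s}(x)=s\,\Phi^{-1}\big(\mathbb P(f(x+sZ)=c)\big).$$
It is either identically $\pm\infty$ or $1$-Lipschitz (Salman et al., 2019). A positive score is therefore a certified radius.

With $N$ samples and failure probability $\alpha$, the usual binomial lower confidence bound never exceeds $\alpha^{1/N}$. Put $a=\Phi^{-1}(\alpha^{1/N})$, which we assume positive. For $N=10^5$ and $\alpha=10^{-3}$, this gives $a\approx3.81$. We model the budget by giving the certifier the exact score clipped to $[-sa,sa]$, written $\bar u_c(x)$. We call this certification *at level $a$*.

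RS certifies a labelled image $(x,y)$ at radius $r>0$ if $\bar u_y(x)\ge r$. The *certified accuracy* of a method at radius $r$ is the probability, under the data distribution, that it returns the correct label with radius at least $r$.

### 3.2 Smoothing with $k$ sub-images

A *$k$-partition scheme* has a partition $S_1,\dots,S_k$ of the pixels, noise levels $s_j>0$, and base classifiers $f^j$, where $f^j$ sees only block $S_j$. These choices do not depend on the input image. A *certifier* reads the clipped scores $(\bar u^j_c(x))_{j,c}$ and either abstains or returns a label and a radius.

We require only that the certifier be *sound*: for every choice of base classifiers, two points of $\mathbb R^{qd}$ that receive different labels with radii at least $r$ are at distance at least $2r$. Any valid $\ell_2$ certificate on $\mathbb R^{qd}$ has this property.

The *standard certifier* returns $c$ with radius
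$$R_c(x)=\frac1{\sqrt k}\sum_{j=1}^k\bar u_c^j(x)\tag{1}$$
when this number is positive. It is sound because $R_c$ is $1$-Lipschitz by Cauchy–Schwarz, and $R_c+R_{c'}\le0$ for $c\ne c'$. For $k=2$ and equal noise levels, (1) is the radius in Algorithm 1 of Xia et al., with clipped probabilities replacing confidence bounds. Whenever those bounds are valid, their radius is at most (1).

## 4 The Worst-Case Radius of Partitioned Smoothing

Let $B$ be uniform on $\{-\Delta,\Delta\}$. For $0<\sigma<\tau$, define the real random variables
$$V_*=B+\sigma Z,\qquad W_*=V_*+\sqrt{\tau^2-\sigma^2}\,Z'.$$
Their squared maximal correlation is
$$\eta_\Delta(\sigma,\tau)=\sup_{\phi}\frac{\operatorname{Var}\big(\mathbb E[\phi(V_*)\mid W_*]\big)}{\operatorname{Var}\phi(V_*)},\tag{2}$$
where $\phi$ ranges over nonconstant square-integrable functions. By data processing, it is nondecreasing in $\sigma$. Fix $k\ge2$ and $\tau>0$, and set
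$$\sigma^\star=\sup\{\sigma\in(0,\tau):\eta_\Delta(\sigma,\tau)\le1/k\},\qquad \kappa_k(\tau)=\frac{\sqrt k\,\sigma^\star}{\tau},\tag{3}$$
with $\sup\emptyset=0$.

**Theorem 1.** *Let $0<\sigma<\sigma^\star$, $\beta\in(0,1)$ and $a^2>2\ln(4k/\beta)$. Take any $d$ and any labelled distribution on $K^d$. Suppose RS at level $a$, with some noise level and base classifier, has certified accuracy $\pi$ at radius $\tau a$. Assign the pixels independently and uniformly to $k$ blocks. Then there are base classifiers at noise $\sigma$ for which the standard certifier at level $a$ has certified accuracy at least $(1-\beta)\pi$, in expectation over the partition, at radius*
$$\sqrt k\,\sigma\sqrt{a^2-2\ln(4k/\beta)}.$$

**Theorem 2.** *Let $\sigma>\sigma^\star$. There are $\rho>1/k$ and two-class distributions $\mathcal D_d$ on $K^d$ such that, for every fixed level $a>0$, the following hold as $d\to\infty$.*

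1. *RS at noise $\tau$, with a suitable base classifier, has certified accuracy $1-o(1)$ at radius $\tau a$.*
2. *Every $k$-partition scheme with a sound certifier and blocks of at most $\rho d$ pixels has certified accuracy at most $\frac12+4k\Phi(-a)+o(1)$ at radius $\sqrt k\,\sigma a$. The $o(1)$ term is uniform over schemes.*

The random partition in Theorem 1 has blocks of at most $\rho d$ pixels with probability $1-e^{-\Omega(d)}$. The theorems therefore match when $d\to\infty$ and then $a\to\infty$. Below the fraction $\kappa_k(\tau)$ of the RS radius, nearly all certified accuracy can be retained. Above it, certified accuracy can fall to that of guessing.

**Proposition 1.** *Let $t=\Delta^2/\tau^2$ and $m(t)=1-\mathbb E\tanh^2(t+\sqrt t\,Z)$. Then*
$$\Big[1-(k-1)\Big(\frac1{m(t)}-1\Big)\Big]_+\le\kappa_k(\tau)^2\le\big[1-(k-1)t\big]_+,\tag{4}$$
*and $1/m(t)-1=t+O(t^3)$ as $t\to0$.*

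The propositions and lemmas are proved in the appendix. The first lemma estimates a score from one sample at a smaller noise level. It allows both theorems to cover arbitrary noise levels.

**Lemma 1.** *Let $0<\sigma<s$, $h=\sqrt{s^2-\sigma^2}$ and $a>0$. For every base classifier and every real $w\le\min\{u_{c,s}(x),sa\}$,*
$$\mathbb P\big(u_{c,h}(x+\sigma Z)\le w-\sigma a\big)\le2\Phi(-a).$$

In the remaining lemmas, $0<\sigma<\tau$. For a random pixel or image $X$, we write
$$V=X+\sigma Z,\qquad W=V+\sqrt{\tau^2-\sigma^2}\,Z',$$
with noise independent of the data.

**Lemma 2.** *If $X\in\mathbb R^q$ takes values in a set of diameter at most $2\Delta$, then every square-integrable $\phi$ satisfies*
$$\operatorname{Var}\big(\mathbb E[\phi(V)\mid W]\big)\le\eta_\Delta(\sigma,\tau)\operatorname{Var}\phi(V).$$

**Lemma 3.** *Let $(X,Y)$ be a random labelled image, each of whose pixels takes values in a set of diameter at most $2\Delta$. Let $S$ contain each pixel independently with probability $\rho\ge\eta_\Delta(\sigma,\tau)$. If $Y$ can be predicted from $W$ with error $\varepsilon$, then it can be predicted from $(S,V_S)$ with error at most $2\varepsilon$.*

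**Proof of Theorem 1.** Assume $\pi>0$, and condition the distribution on being certified by RS. Let $s$ be the RS noise level. Clipping forces $s\ge\tau$.

There is a classifier $F$ with error at most $2\Phi(-a)$ at noise $\tau$ on every certified image. If $s=\tau$, use the RS base classifier. If $s>\tau$, take $F(z)=\arg\max_c u_{c,h}(z)$ with $h=\sqrt{s^2-\tau^2}$. Lemma 1, with $w=\tau a$ and $\tau$ in place of $\sigma$, shows that the correct class has positive score except with probability $2\Phi(-a)$. A class with positive score is the unique maximizer.

Each block contains each pixel independently with probability $1/k\ge\eta_\Delta(\sigma,\tau)$. Lemma 3 gives classifiers $f_S$, one for each set $S$, with average error at most $4\Phi(-a)$. Use $f_{S_j}$ on block $j$, and let $e_j$ be its error probability given the labelled image and the partition. Then $\mathbb E\sum_je_j\le4k\Phi(-a)$. By Markov's inequality, with probability at least $1-\beta$,
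$$\max_je_j\le(4k/\beta)\Phi(-a)\le\Phi(-a'),\qquad a'=\sqrt{a^2-2\ln(4k/\beta)}.$$
The last inequality holds because $e^{z^2/2}\Phi(-z)$ is decreasing. On this event, each clipped score of the correct class is at least $\sigma a'$, so (1) is at least $\sqrt k\,\sigma a'$. Removing the conditioning gives the factor $\pi$. ∎

### 4.1 Analysis of the upper limit

We first construct one pixel that is hard to classify after subsampling, and then combine many such pixels into a code.

**Lemma 4.** *Let $0<\rho<\eta_\Delta(\sigma,\tau)$. There are finitely supported laws $Q_+,Q_-$ on $K$ such that, for a uniform sign $A$ and $X\sim Q_A$, the mutual informations satisfy*
$$I(A;W)>\rho\,I(A;V).$$
*Moreover, $|\mathbb E[A\mid V]|\le1/2$.*

**Lemma 5.** *Let $1/k<\rho<\eta_\Delta(\sigma,\tau)$. There are $c>0$ and distributions $\mathcal D_d$ of $(X,Y)\in K^d\times\{\pm1\}$ such that $Y$ can be predicted from $W$ with error $o(1)$, while for all large $d$,*
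$$\Big|\mathbb E\Big[Y\prod_{j=1}^k\phi_j(V_{S_j})\Big]\Big|\le e^{-cd}\tag{5}$$
*for every partition with $|S_j|\le\rho d$ and all functions $\phi_j$ with values in $[0,1]$.*

**Proof of Theorem 2.** Proposition 1 gives $\sigma^\star<\tau$. Choose $\sigma_0$ with $\sigma^\star<\sigma_0<\min\{\sigma,\tau\}$, and choose
$$1/k<\rho<\min\{\eta_\Delta(\sigma_0,\tau),\,1/(k-1)\}.$$
Take $\mathcal D_d$ from Lemma 5 at noise $\sigma_0$, so that $V=X+\sigma_0Z$.

Use the predictor from $W$ as the RS base classifier. By Markov's inequality, its error exceeds $\Phi(-a)$ on only an $o(1)$ fraction of labelled images. This proves part 1.

For part 2, fix a scheme, put $r=\sqrt k\,\sigma a$, and let $\pi$ be its certified accuracy at radius $r$. All blocks are nonempty because $\rho<1/(k-1)$. Since $\bar u^j_-=-\bar u^j_+$, the certifier reads only the vector $\bar u(x)=(\bar u^j_+(x))_j$.

*Step 1: certified score vectors are separated.* Let $\mathcal A_\pm\subset\prod_j[-s_ja,s_ja]$ be the vectors for which the certifier returns $\pm1$ with radius at least $r$. Consider base classifiers that each return the sign of one real coordinate in their block. Their scores equal those coordinates. Hence any two score vectors are realized by inputs at the same Euclidean distance. Soundness gives
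$$\operatorname{dist}(\mathcal A_+,\mathcal A_-)\ge2r.\tag{6}$$

*Step 2: each score has a short estimate.* Return to the scheme's own classifiers. If $s_j\le\sigma_0$, estimate $\bar u^j_+(x)$ by $0$, with error at most $\sigma_0a$. Otherwise, evaluate the score of $f^j$ at noise $\sqrt{s_j^2-\sigma_0^2}$ on $V_{S_j}$, and clip it to $[-s_ja,s_ja]$.

In the second case, the estimate is too low by more than $\sigma_0a$ with probability at most $2\Phi(-a)$. This is trivial if $\bar u^j_+(x)=-s_ja$, and otherwise follows from Lemma 1 with $w=\bar u^j_+(x)$. The same argument for the other class bounds overestimation.

The range of $\bar u^j_+$ on $K^d$ is an interval of length at most $2\Delta\sqrt d$. Project the estimate onto this interval, which cannot increase its error. Then round it to the nearest multiple of $(\sigma-\sigma_0)a$. The result $U_j$ depends only on $V_{S_j}$ and takes $O(\sqrt d)$ values, uniformly over schemes. For every image $x$,
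$$\mathbb P\big(\|U-\bar u(x)\|_2<r\big)\ge1-4k\Phi(-a).\tag{7}$$

*Step 3: short estimates cannot predict the label.* Let $\Psi(U)=+1$ if $\operatorname{dist}(U,\mathcal A_+)<r$, and $\Psi(U)=-1$ otherwise. By (6) and (7),
$$\mathbb P(\Psi(U)=Y)\ge\pi-4k\Phi(-a).$$
But $\Psi(U)$ is a signed sum of $O(d^{k/2})$ products $\prod_j\mathbf 1\{U_j=z_j\}$. By (5),
$$\mathbb P(\Psi(U)=Y)=\tfrac12+\tfrac12\mathbb E[Y\Psi(U)]\le\tfrac12+O(d^{k/2})e^{-cd}.$$
Together, these inequalities prove part 2. ∎

### 4.2 The role of spatial redundancy

Similarity of neighbouring pixels does not make a fixed partition safe for the standard certifier. Take the checkerboard partition of Xia et al. and a small $\delta>0$. Consider the four images equal to $\frac12+\delta b_1$ on the first block and $\frac12+\delta b_2$ on the second, where $b_1,b_2\in\{\pm1\}$. Give them the labels $b_1b_2$.

Averaging within blocks gives error at most $2\Phi(-\delta\sqrt{d/2}/\tau)$ at noise $\tau$. Thus RS certifies all four images at radius $\tau a$ for large even $d$. However, the sum of $R_+=-R_-$ over the two positive images equals its sum over the two negative images. The standard certifier therefore cannot classify all four correctly.

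With a random partition, redundancy does help. It replaces the pixel range by a reconstruction error.

**Proposition 2.** *Let $0<\sigma<\tau$. Suppose a single procedure, given an independent sample of pixels at rate $\rho_0$ and noise $\sigma$, reconstructs all pixels of any image in the support to within $\delta$, with failure probability at most $\Phi(-a)$. If $\rho_0+\eta_\delta(\sigma,\tau)\le1/k$, then Theorem 1 holds for this $\sigma$, with $5k$ replacing $4k$ throughout.*

## 5 Numerical Values

Table 1 evaluates (4) for pixels in $[0,1]$. The integral $m(t)$ is computed by quadrature, and the intervals are rounded outwards.

**Table 1.** The guaranteed fraction $\kappa_k(\tau)$ for $\Delta=1/2$.

| RS noise $\tau$ | $k=2$ | $k=3$ | $k=4$ | $k=5$ |
|---|---|---|---|---|
| $\le0.5$ | 0 | 0 | 0 | 0 |
| $1$ | 0.86–0.87 | 0.69–0.71 | 0.47–0.50 | 0 |
| $2$ | 0.96–0.97 | 0.93–0.94 | 0.90–0.91 | 0.86–0.87 |

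Theorem 2 is already strong at the usual level $a\approx3.81$. For any fixed $r>0$ and large $d$, it gives a distribution on which RS at noise $0.5$ certifies radius $1.9$ on almost all inputs. On the same distribution, every scheme with two equal blocks has certified accuracy below $50.1\%$ at radius $r$.

Theorem 1 converges more slowly. At $a=3.81$, $k=2$ and $\beta=0.1$, its radius carries an additional factor $a'/a\approx0.63$.

These are worst-case statements about unrestricted classifiers. They do not contradict the improvements that Xia et al. measured with trained networks on natural images.

## 6 Conclusion

For bounded pixels and certificates based on clipped Gaussian class probabilities, we have determined the asymptotic fraction of the RS radius that a balanced partition can guarantee. To leading order, each additional sub-image costs $\Delta^2$ of the squared noise level. Random partitions attain this limit, and neither a better balanced partition nor a better aggregation rule exceeds it. The classifiers in Theorem 1 need not be efficient, and the distributions in Theorem 2 are artificial. Efficient classifiers and the exact limit for unequal blocks remain open.

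## A Appendix

### A.1 Proof of Lemma 1

The claim is trivial if the scores are infinite. Put $U=u_{c,h}(x+\sigma Z)$ and $v=w-\sigma a$. Define $b>0$ by $\Phi(b-a)=2\Phi(-a)$, and suppose that $\mathbb P(U\le v)>\Phi(b-a)$.

Gaussian isoperimetry states that the $t$-neighbourhood of a set of measure $\Phi(z)$ has measure at least $\Phi(z+t)$ (Borell, 1975). Since $U$ is $\sigma$-Lipschitz in $Z$,
$$\mathbb P(U\le v+\sigma t)>\Phi(b-a+t)\qquad(t\ge0).$$
Let $G$ be an independent standard Gaussian, and let $\omega$ be the density of $(hG-v)/\sigma$. Because $s^2=h^2+\sigma^2$,
$$\Phi(-w/s)\ge\Phi(-u_{c,s}(x)/s)=\mathbb P(U\le hG)>\int_0^\infty\omega(t)\Phi(b-a+t)\,dt.$$
On the other hand, Gaussian convolution gives $\Phi(-w/s)=\int_{\mathbb R}\omega(t)\Phi(t-a)\,dt$. We obtain a contradiction once we prove
$$\omega(t)\big[\Phi(b-a+t)-\Phi(t-a)\big]\ge\omega(-t)\Phi(-t-a)\qquad(t\ge0).\tag{8}$$

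Since $v\sigma\le(s-\sigma)\sigma a\le h^2a$, we have $\omega(-t)/\omega(t)=e^{2v\sigma t/h^2}\le e^{2at}$. Furthermore,
$$\Phi(b-a+t)-\Phi(t-a)-e^{2at}\Phi(-t-a)=e^{at-t^2/2}\int_0^\infty e^{-tz}g(z)\,dz,$$
where $g(z)=\varphi(z-a)\mathbf 1\{z\le b\}-\varphi(z+a)$. The function $g$ is nonnegative on $[0,b]$ and negative afterwards. Its integral is zero by the choice of $b$. Hence the last integral equals $\int_0^\infty(e^{-tz}-e^{-tb})g(z)\,dz\ge0$, which proves (8). ∎

### A.2 Proof of Lemma 2

Write $\eta=\eta_\Delta(\sigma,\tau)$ and $\lambda=\tau^2-\sigma^2$, and let $\mu$ be the law of $V$. The operator
$$T\phi(y)=\mathbb E\big[\mathbb E[\phi(V)\mid W]\,\big|\,V=y\big]$$
is self-adjoint and positive semidefinite on $L^2(\mu)$. We must show that its norm on mean-zero functions is at most $\eta$. The corresponding operator $T_*$ for $(V_*,W_*)$ has norm exactly $\eta$ on mean-zero functions.

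*A diffusion realizing $T$.* Let $M_v(y)=\mathbb E[X\mid X+\sqrt v\,Z=y]$. The gradient of the log-density of $X+\sqrt v\,Z$ is
$$b_v(y)=(M_v(y)-y)/v.$$
It is uniformly Lipschitz for $v\in[\sigma^2,\tau^2]$, because $\nabla M_v$ is the conditional covariance of $X$ divided by $v$. By time reversal (Haussmann & Pardoux, 1986), the diffusion with unit Brownian noise and drift $b_{\tau^2-t}$, run for time $\lambda$, realizes the conditional law of $V$ given $W$.

Thus $T$ is realized by Brownian motion for time $\lambda$, followed by this diffusion for time $\lambda$. Repeat the two phases periodically. For $T_*$, the drift in the second phase is the odd function
$$b_v^*(z)=\big(\Delta\tanh(\Delta z/v)-z\big)/v.$$

*Comparing drifts.* Let $y-y'=2ze$, where $z>0$ and $\|e\|=1$. The variable $\langle e,X\rangle$ lies in an interval $[c-\Delta,c+\Delta]$. Put $\ell(t)=\langle e,M_v(y'+te)\rangle-c$. Its derivative is the conditional variance of $\langle e,X\rangle$ divided by $v$, so
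$$0\le\ell'\le(\Delta^2-\ell^2)/v.$$
Either $\ell$ is constant, or $|\ell|<\Delta$ and $\operatorname{artanh}(\ell/\Delta)$ is nondecreasing and $(\Delta/v)$-Lipschitz. For $p\ge p'$, we have $\tanh p-\tanh p'\le2\tanh((p-p')/2)$. In both cases, therefore, $\ell(2z)-\ell(0)\le2\Delta\tanh(\Delta z/v)$. Equivalently,
$$\tfrac12\langle e,b_v(y)-b_v(y')\rangle\le b_v^*(z).\tag{9}$$

*Coupling.* Start two copies of the periodic diffusion at $y$ and $y'$. Until they meet, reflect the Brownian increment of one in the hyperplane perpendicular to their difference (Lindvall & Rogers, 1986). Afterwards, move them together.

Before they meet, half their distance is a one-dimensional process with unit Brownian noise. Its drift is zero in the first phase and is the left side of (9) in the second. Drive the diffusion for $T_*$ by the same one-dimensional noise, starting from $z=\|y-y'\|/2$. By (9) and Gronwall's inequality, it stays at or above the half-distance until the copies meet. They have therefore met by the time it hits zero.

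The comparison drift is odd. By symmetry after the hitting time, the probability of not hitting zero during $n$ periods is $T_*^n\operatorname{sgn}(z)$. For bounded $\phi$, we obtain
$$|T^n\phi(y)-T^n\phi(y')|\le2\|\phi\|_\infty\,T_*^n\operatorname{sgn}(z).\tag{10}$$

Now $T_*^n\operatorname{sgn}(z)=\mathbb E\psi(z+\sqrt\lambda Z)$, where $\psi(W_*)=\mathbb E[T_*^{n-1}\operatorname{sgn}(V_*)\mid W_*]$ has $L^2$ norm at most $\eta^{n-1}$. Since $\lambda<\tau^2$, the density of $z+\sqrt\lambda Z$ relative to the law of $W_*$ is bounded, uniformly for $z$ in bounded sets. Thus (10) is $O(\eta^{n-1})$ on bounded sets.

*Conclusion.* Let $\phi$ be bounded and compactly supported, with mean zero and unit norm in $L^2(\mu)$. Jensen's inequality for its spectral measure gives
$$\langle\phi,T\phi\rangle^n\le\langle\phi,T^n\phi\rangle=\int\phi(y)\big(T^n\phi(y)-T^n\phi(0)\big)\,d\mu(y)\le C_\phi\,\eta^{n-1}.$$
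Taking $n$-th roots and letting $n\to\infty$ yields $\langle\phi,T\phi\rangle\le\eta$. Such functions are dense among mean-zero functions of unit norm. ∎

### A.3 Proof of Lemma 3

Let $O_i=V_i$ if $i\in S$, and let $O_i$ be an erasure symbol otherwise. Fix $H=\mathbf 1\{Y=c\}$. We replace the observations $W_i$ by $O_i$, one at a time.

Condition on $\mathcal G=(O_1,\dots,O_{i-1},W_{i+1},\dots,W_d)$, and put $\phi(V_i)=\mathbb E[H\mid\mathcal G,V_i]$. The noise and erasure at pixel $i$ are independent of $(X,Y,\mathcal G)$. Observing $O_i$ therefore lowers the expected conditional variance of $H$ by $\rho\operatorname{Var}(\phi(V_i)\mid\mathcal G)$. Observing $W_i$ lowers it by
$$\operatorname{Var}\big(\mathbb E[\phi(V_i)\mid\mathcal G,W_i]\,\big|\,\mathcal G\big).$$
By Lemma 2, applied to the conditional law of $X_i$, the second quantity is at most the first. Summing over pixels and classes gives
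$$\sum_c\mathbb E\operatorname{Var}(\mathbf 1\{Y=c\}\mid S,V_S)\le\sum_c\mathbb E\operatorname{Var}(\mathbf 1\{Y=c\}\mid W).$$
The left side is the error of predicting $Y$ by a sample from its posterior given $(S,V_S)$. With $p_c=\mathbb P(Y=c\mid W)$, the right side is
$$\mathbb E\Big[1-\sum_cp_c^2\Big]\le2\,\mathbb E\big[1-\max_cp_c\big]\le2\varepsilon.\qquad∎$$

### A.4 Proof of Lemma 4

The set $K$ contains a segment of length $2\Delta$, which we identify with $[-\Delta,\Delta]$. Noise perpendicular to this segment carries no information and can be ignored.

Let $\mu_*$ be the law of $V_*$. For $x\in[-\Delta,\Delta]$, let $\ell_x$ be the density of $x+\sigma Z$ relative to $\mu_*$. Directly, $0\le\ell_x\le2e^{\Delta^2/(2\sigma^2)}$.

The functions $\ell_x-\ell_0$ span a dense subspace of the mean-zero functions in $L^2(\mu_*)$. Indeed, if $\psi$ is orthogonal to all of them, then $\mathbb E\psi(x+\sigma Z)$ is constant on $[-\Delta,\Delta]$. Also, $\psi(\sigma Z)$ is square-integrable because $\ell_0$ is bounded. Differentiating at zero shows that all its nonconstant Hermite coefficients vanish, so $\psi$ is constant.

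By (2), some $\phi$ in this span satisfies
$$\mathbb E\big[\mathbb E[\phi(V_*)\mid W_*]^2\big]>\rho\,\mathbb E\phi(V_*)^2.\tag{11}$$
After scaling, $\phi=\int\ell_x\,d\nu_+(x)-\int\ell_x\,d\nu_-(x)$ for finitely supported probability measures $\nu_\pm$. Define
$$Q_\pm=(1-\epsilon)\operatorname{Law}(B)+\epsilon\nu_\pm.$$
The density of $V$ relative to $\mu_*$ is $1+O(\epsilon)$, and $\theta(V):=\mathbb E[A\mid V]=\epsilon\phi(V)/2+O(\epsilon^2)$. Both estimates are uniform. Hence
$$I(A;V)=\mathbb E\Big[\tfrac{1+\theta}2\ln(1+\theta)+\tfrac{1-\theta}2\ln(1-\theta)\Big]=\frac{\epsilon^2}8\mathbb E\phi(V_*)^2+O(\epsilon^3).$$
Adding the remaining noise replaces each relative density by its conditional expectation given $W_*$. The same calculation gives
$$I(A;W)=\frac{\epsilon^2}8\mathbb E\big[\mathbb E[\phi(V_*)\mid W_*]^2\big]+O(\epsilon^3).$$
By (11), both claims hold for small $\epsilon$. ∎

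### A.5 Proof of Lemma 5

Take $Q_\pm$ and $\theta$ as in Section A.4. Using the one-pixel informations, choose
$$\rho I(A;V)<\gamma'<\gamma<I(A;W),\qquad M=\lceil e^{\gamma d}\rceil.$$
Draw independent uniform codewords $A^1,\dots,A^M\in\{\pm1\}^d$ and independent uniform signs $y_1,\dots,y_M$. Given this code, define $\mathcal D_d$ by choosing $n\in\{1,\dots,M\}$ uniformly, drawing the pixels $X_i\sim Q_{A_i^n}$ independently, and setting $Y=y_n$.

*Decoding.* Shannon's random coding theorem states that, at any rate below $I(A;W)$, the error of decoding $n$ from $W$ tends to zero on average over the code. By Markov's inequality, this error is $o(1)$ with probability $1-o(1)$ over the code.

*One block.* For a class $\mathcal F$ of functions on $\{\pm1\}^d$, write
$$\mathcal R(\mathcal F)=\mathbb E\sup_{F\in\mathcal F}\Big|\frac1M\sum_ny_nF(A^n)\Big|.$$
Fix $S$ with $|S|\le\rho d$. Let $\mathcal F_S$ consist of the functions $F(z)=\mathbb E[\phi(V_S)\mid\text{codeword }z]$ with $0\le\phi\le1$. Let $\mu$ be the one-pixel law of $V$. Given codeword $z$, the density of $V_S$ relative to $\mu^{\otimes S}$ is
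$$L(z,v)=\prod_{i\in S}\big(1+z_i\theta(v_i)\big).$$
Its average over uniform $z$ is $1$ for every $v$. Therefore
$$\mathcal R(\mathcal F_S)\le\int\mathbb E\Big|\frac1M\sum_ny_nL(A^n,v)\Big|\,d\mu^{\otimes S}(v)\le\sqrt{e^{\gamma'd}/M}+\mathbb P(\ln L>\gamma'd).$$
The second inequality splits $L$ at $e^{\gamma'd}$, using the second moment for the lower part and the triangle inequality for the upper part. The last probability is taken over a uniform codeword and its own noisy observation. Under this law, $\ln L$ is a sum of $|S|$ independent bounded variables with mean $I(A;V)$. Hoeffding's inequality gives $\mathcal R(\mathcal F_S)\le2e^{-c_1d}$, with $c_1>0$ independent of $S$.

*Products.* The contraction principle states that $\mathcal R(g\circ\mathcal F)\le2\mathcal R(\mathcal F)$ if $g$ is $1$-Lipschitz and $g(0)=0$ (Ledoux & Talagrand, 1991, Theorem 4.12). Apply it to $g(t)=t^2/4$ on $[-2,2]$ and the identity $FG=g(F+G)-g(F-G)$. For classes with values in $[0,1]$, this yields
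$$\mathcal R(\mathcal F\mathcal G)\le4\mathcal R(\mathcal F)+4\mathcal R(\mathcal G).$$
Thus $\mathcal R(\mathcal F_{S_1}\cdots\mathcal F_{S_k})\le C_ke^{-c_1d}$ for each admissible partition. Given the codeword, disjoint blocks are independent, so
$$\mathbb E_{\mathcal D_d}\Big[Y\prod_j\phi_j(V_{S_j})\Big]=\frac1M\sum_ny_n\prod_jF_j(A^n),\qquad F_j\in\mathcal F_{S_j}.\tag{12}$$

*All partitions.* For a fixed partition, the supremum of the absolute value of (12) changes by at most $2/M$ when one pair $(A^n,y_n)$ changes. By McDiarmid's inequality, it exceeds $C_ke^{-c_1d}+M^{-1/4}$ with probability at most $e^{-\sqrt M/2}$. There are at most $k^d$ partitions, and $k^de^{-\sqrt M/2}\to0$. For large $d$, some code therefore satisfies both (5) and the decoding requirement. ∎

### A.6 Proof of Proposition 1

Maximal correlation is at least ordinary correlation, so
$$\eta_\Delta(\sigma,\tau)\ge\frac{\sigma^2+\Delta^2}{\tau^2+\Delta^2}.$$
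Hence $\eta_\Delta(\sigma,\tau)\le1/k$ implies $k\sigma^2\le\tau^2-(k-1)\Delta^2$. This proves the upper bound.

For the lower bound, recall that maximal correlation is symmetric and that, for a Gaussian pair, it equals the absolute correlation (Gebelein's theorem). Given $B$, the pair $(V_*,W_*)$ is Gaussian with squared correlation $\sigma^2/\tau^2$. Since $B$ is binary, the squared maximal correlation of $(B,W_*)$ is $\operatorname{Var}(\mathbb E[B\mid W_*])/\Delta^2=1-m(t)$. For square-integrable $\psi=\psi(W_*)$, it follows that
$$\mathbb E\operatorname{Var}(\psi\mid V_*)=\mathbb E\operatorname{Var}(\psi\mid V_*,B)\ge\Big(1-\frac{\sigma^2}{\tau^2}\Big)\mathbb E\operatorname{Var}(\psi\mid B)\ge\Big(1-\frac{\sigma^2}{\tau^2}\Big)m(t)\operatorname{Var}\psi.$$
Thus $1-\eta_\Delta\ge(1-\sigma^2/\tau^2)m(t)$. In particular, $\eta_\Delta\le1/k$ whenever $k\sigma^2/\tau^2\le1-(k-1)(1/m(t)-1)$.

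Finally, $\tanh^2z=z^2-\frac23z^4+O(z^6)$ uniformly on $\mathbb R$. Taking Gaussian moments gives $m(t)=1-t+t^2+O(t^3)$, and hence $1/m(t)-1=t+O(t^3)$. ∎

### A.7 Proof of Proposition 2

Follow the proof of Theorem 1 up to the construction of $F$. A sample of pixels at rate $1/k$ can be coupled to contain independent samples $P_0$ and $P_1$ at rates $\rho_0$ and $\eta_\delta(\sigma,\tau)$. A base classifier can generate these subsets from its block using its own randomness.

Condition on $(P_0,V_{P_0})$, on any randomness of the reconstruction procedure, and on its success. Each pixel now lies in a known set of diameter at most $2\delta$. The noise outside $P_0$ remains independent. Moreover, $F$ can be run from $W_{P_0^c}$ by adding fresh noise to the known values $V_{P_0}$.

Apply Lemma 3 to the pixels outside $P_0$, with $\delta$ in place of $\Delta$. It gives a classifier using $P_1\setminus P_0$ whose conditional error is at most twice that of $F$. Use this classifier whether or not reconstruction succeeds. Its total error is at most $4\Phi(-a)+\Phi(-a)$. The rest of the proof of Theorem 1 applies with $5k$ in place of $4k$. ∎
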